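# CONVEXITY WITH RESPECT TO min-TYPE FUNCTIONS: AUXILIARY VARIABLES AND TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function is $\mathcal H_k$-convex if it is an upper envelope of functions of the form "minimum of $k$ linear functions plus a constant". For $k\ge2$ this property is not preserved by partial minimization, and we determine what can be gained from that. Let $k\ge2$ and $e\ge1$. Every lower semicontinuous function with bounded domain in $\mathbb R^n$ arises from an $\mathcal H_k$-convex function by minimizing over $e$ auxiliary variables, with a continuous minimizer, if and only if $n\le(k-1)(e+1)$. For envelopes of minima of $k$ affine functions, and minimizers continuous on a dense open set, the same number gives a second-order criterion. A $C^2$ function on a convex body has such a representation after adding $\varepsilon\|x\|^2$, for every $\varepsilon>0$, if and only if its Hessian nowhere has more than $(k-1)(e+1)$ negative eigenvalues. The lower bounds come from a sharp vanishing theorem: compact lower level sets in $\mathbb R^N$ have no Čech cohomology in degrees $j\ge(1-1/k)N$. The method also determines when $\mathbb R^N$ contains a compact cohomology sphere whose complement is a union of $d$-planes. In particular it answers in the negative Zelinskii's question on 2-spheres in $\mathbb R^4$.

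**Key words:** *abstract convexity, min-type functions, marginal function, second-order condition, Čech cohomology*

**Mathematics Subject Classification:** *26B25, 52A30, 90C26, 55N05*

## 1 Introduction

Abstract convex analysis studies upper envelopes of prescribed elementary functions. One of its principal examples takes as abstract linear functions the minima of $k$ linear forms on $\mathbb R^n$, and leads to $\mathcal H_k$-convexity. For $k=1$ this is the usual convexity. For $k=n+1$, Rubinov [10] showed that a function finite at the origin is $\mathcal H_k$-convex exactly when it is lower semicontinuous (lsc) and convex along rays. The intermediate range was investigated by Shveidel [12], by Crespi, Ginchev, Rocca and Rubinov [2], and by Ginchev [4]. The last paper works with the stronger notion of $\mathcal H_k^0$-convexity. On bounded domains it derives this property from lower semicontinuity and convexity at each point along a subspace of codimension $k-1$.

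Small values of $k$ matter in applications, since each cut of a generalized cutting plane method is a disjunction of $k$ linear inequalities. One would therefore like to know which problems can be written with a small $k$. In optimization one is free to introduce new variables for this purpose. For $k=1$ nothing is gained, because marginal functions of convex functions are convex [9]. We show that for $k\ge2$ the gain is large and can be computed exactly: with $e$ auxiliary variables, the number $k-1$ is replaced by $(k-1)(e+1)$.

Theorem 4.2 is the first form of this statement. For $e\ge1$, all lsc functions with bounded domain in $\mathbb R^n$ are marginals of $\mathcal H_k^0$-convex functions, with continuous minimizers, precisely when $n\le(k-1)(e+1)$. The answer is the same for $\mathcal H_k$-convexity. Thus two linear pieces always suffice, and for $n\ge2$ the price is exactly $n-1$ variables.

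Theorem 4.6 treats an individual $C^2$ function on a convex body. It uses minima of $k$ affine functions, which amounts to working on a hyperplane missing the origin. It allows an arbitrarily small strongly convex perturbation, and minimizers that are continuous only on a dense open set. Under these conventions, as soon as $e\ge1$, representability is decided by counting the negative eigenvalues of the Hessian. For $e=0$ the corresponding statement is false (Example 4.7).

The lower bounds must cover arbitrary infinite families of elementary functions, with no control of their slopes. They are obtained from a topological restriction on lower level sets, proved in Section 3. In Section 5 the same method settles a question of Zelinskii: can a compact set with the cohomology of $S^2$ lie in $\mathbb R^4$ so that every other point belongs to a 2-plane missing it? Bolotov [1], who records the question, excluded $C^2$ spheres and polyhedral spheres with at most five edges at each vertex. We remove all regularity assumptions and solve the problem in all dimensions.

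Several ingredients are known. Proposition 2.1 is a variant of Theorem 4.6 in [4]. Quadratic peak functions come from the theory of supremal generators [6]. Introducing squares as new variables and separating by disjunctions is familiar in quadratic programming [11]. The bound of Theorem 3.3 has analogues for $q$-convex functions with corners in complex analysis [3] and for simplicial complexes without large missing faces [7], and iterating the Mayer–Vietoris sequence is a standard device. Related restrictions for smooth partially convex domains appear in [5]. Theorem 5.1 resembles the generation of the cohomology of a complex hyperplane complement in degree one [8].

## 2 Preliminaries

Put $\mathbb R_{+\infty}=\mathbb R\cup\{+\infty\}$. All functions are assumed to have nonempty domain. A *flat* is an affine subspace.

Let $\mathcal H_k$ consist of the functions $\min_{1\le i\le k}\langle l^i,\cdot\rangle-c$ on $\mathbb R^N$. Let $\mathcal H_k^0(z)$ be the subclass for which $\langle l^1,z\rangle=\dots=\langle l^k,z\rangle$. We denote by $\mathcal A_k$ the larger class of minima of $k$ affine functions.

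A function $F:\mathbb R^N\to\mathbb R_{+\infty}$ is $\mathcal H_k$-convex, respectively $\mathcal A_k$-convex, if it is the supremum of its minorants from that class. Following [4], it is $\mathcal H_k^0$-convex if each value $F(z)$ is the supremum of $h(z)$ over the minorants $h\in\mathcal H_k^0(z)$. Hence
$$\mathcal H_k^0\text{-convex}\ \Longrightarrow\ \mathcal H_k\text{-convex}\ \Longrightarrow\ \mathcal A_k\text{-convex}\ \Longrightarrow\ \text{lsc}.$$
Adding an affine function preserves $\mathcal A_k$-convexity.

A set is called $\mathcal A_k$-convex if its complement is a union of open polyhedra, each given by $k$ strict affine inequalities. Closed convex sets have this property, and so do the lower level sets $\{F\le\alpha\}$ of $\mathcal A_k$-convex functions. It is preserved by intersections and by restriction to flats.

**Proposition 2.1.** *Let $k\ge2$, and let $F:\mathbb R^N\to\mathbb R_{+\infty}$ be lsc with bounded domain. Suppose that for each $z$ and each real $c<F(z)$ there are a flat $E\ni z$ of codimension at most $k-1$ and an affine function $a$ such that $a(z)>c$ and $a\le F$ on $E$. Then $F$ is $\mathcal A_k$-convex. If the flats can be taken to be linear subspaces, then $F$ is $\mathcal H_k^0$-convex.*

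*Proof.* Lowering $a$ slightly, we may assume that $a<F$ on $E$. Write $E=\{\pi=0\}$, where $\pi:\mathbb R^N\to\mathbb R^{k-1}$ is affine, and linear if $E$ is a subspace. Choose $v_1,\dots,v_k\in\mathbb R^{k-1}$ whose convex hull contains the unit ball. Then $\sigma(y)=\max_i\langle v_i,y\rangle\ge\|y\|$. The compact sets
$$\{y\in\operatorname{cl}\operatorname{dom}F\mid F(y)\le a(y)-\lambda\sigma(\pi(y))\},\qquad\lambda>0,$$
decrease with $\lambda$ and have empty intersection. So for large $\lambda$ the function $h=a-\lambda\,\sigma\circ\pi$ is a minorant of $F$. We have $h\in\mathcal A_k$ and $h(z)>c$. If $\pi$ is linear, then $h\in\mathcal H_k^0(z)$. □

On a hyperplane missing the origin, the three notions coincide.

**Proposition 2.2.** *Let $F:\mathbb R^N\to\mathbb R_{+\infty}$ be lsc with bounded domain. Put $\hat F(z_0,z)=F(z)$ if $z_0=1$, and $\hat F(z_0,z)=+\infty$ otherwise. Then $\mathcal A_k$-convexity of $F$, $\mathcal H_k$-convexity of $\hat F$ and $\mathcal H_k^0$-convexity of $\hat F$ are equivalent.*

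*Proof.* If $\hat F$ is $\mathcal H_k$-convex, restriction shows that $F$ is $\mathcal A_k$-convex. Conversely, let $h=\min_i a_i\le F$ and fix $z$. Lowering the $a_i$ by constants, we can make them all equal to $h(z)$ at $z$. Their linear extensions from the hyperplane $z_0=1$ give a minorant of $\hat F$ in $\mathcal H_k^0((1,z))$. At points off the hyperplane use the minorants $\inf F+\lambda(z_0-1)$, $\lambda\in\mathbb R$. □

A function $F$ on $\mathbb R^n\times\mathbb R^e$ is a *lift* of $f$ with $e$ auxiliary variables if
$$f(x)=\inf_{t\in\mathbb R^e}F(x,t)\qquad\text{for all }x\in\mathbb R^n.$$
A *minimizer* on $U\subset\operatorname{dom}f$ is a map $u:U\to\mathbb R^e$ with $F(x,u(x))=f(x)$. When $\operatorname{dom}f$ is a convex body, we call the lift *tame* if it has a continuous minimizer on a dense open subset of the interior of $\operatorname{dom}f$. For instance, every semialgebraic lift in which the infimum is attained is tame.

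Cohomology has integer coefficients. We use the continuity of Čech cohomology [13, Chapter 6]: if $K$ is the intersection of a downward directed family of compact polyhedra, then the ring $\check H^*(K)$ is the direct limit of their cohomology rings.

## 3 $\mathcal H_k$-convexity and Cohomology

The *rank* of a system of affine inequalities is the rank of its linear parts.

**Proposition 3.1.** *Let $Q\subset\mathbb R^N$ be given by $s$ strict affine inequalities of rank $\rho$. Then $\mathbb R^N\setminus Q$ is empty, contractible, or homotopy equivalent to $S^{\rho-1}$. If it is neither empty nor contractible, then $s\ge\rho+1$.*

*Proof.* Assume that $Q=\{a_1>0,\dots,a_s>0\}$ is neither empty nor the whole space. Factoring out the common kernel of the linear parts $\bar a_i$, we may assume that $\rho=N$.

If $Q$ is bounded, its complement retracts onto its boundary sphere, and $s\ge\rho+1$. Otherwise there is $v\ne0$ with $\bar a_i(v)\ge0$ for all $i$. As the rank is full, one of these numbers is positive, say $\bar a_1(v)=1$. The maps
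$$x\mapsto x-\theta\max\{0,a_1(x)\}\,v,\qquad0\le\theta\le1,$$
deform the complement within itself onto the half-space $\{a_1\le0\}$. □

Consider finitely many open polyhedra $Q_i$, each with a fixed defining system. Let $Q_J=\bigcap_{i\in J}Q_i$ be defined by the union of the corresponding systems, with $Q_\emptyset=\mathbb R^N$. For disjoint index sets $I\ne\emptyset$ and $J$ put
$$X(I,J)=\mathbb R^N\setminus\Big(Q_J\cap\bigcup_{i\in I}Q_i\Big).$$
All these sets are subcomplexes of one triangulation of $\mathbb R^N$.

Let $I=I_0\cup\{i\}$, where $i\notin I_0\ne\emptyset$. The sets $X(I_0,J)$ and $X(\{i\},J)$ have intersection $X(I,J)$ and union $X(I_0,J\cup\{i\})$. This gives the exact Mayer–Vietoris sequence
$$
\begin{aligned}
H^a(X(I_0,J))\oplus H^a(X(\{i\},J))&\to H^a(X(I,J))\xrightarrow{\ \partial\ }H^{a+1}(X(I_0,J\cup\{i\}))\\
&\to H^{a+1}(X(I_0,J))\oplus H^{a+1}(X(\{i\},J)).
\end{aligned}\tag{3.1}
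$$

**Proposition 3.2.** *Let $a\ge1$ and $H^a(X(I,J))\ne0$. Then for some nonempty $I'\subset I$ the system defining $Q_{J\cup I'}$ has rank $a+|I'|$ and contains at least $a+|I'|+1$ inequalities.*

*Proof.* We use induction on $|I|$, for all $a$ and $J$ together. The case $|I|=1$ is Proposition 3.1. In general, (3.1) shows that one of the groups
$$H^a(X(I_0,J)),\qquad H^a(X(\{i\},J)),\qquad H^{a+1}(X(I_0,J\cup\{i\}))$$
is nonzero. In the first two cases the induction hypothesis applies directly. In the third it gives a set $I''\subset I_0$, and we take $I'=I''\cup\{i\}$. □

**Theorem 3.3.** *Let $K\subset\mathbb R^N$ be compact and $\mathcal A_k$-convex, for instance a compact lower level set of an $\mathcal H_k$-convex function. If $j\ge1$ and $\check H^j(K)\ne0$, then*
$$j<(k-1)(N-j),\qquad\text{that is,}\qquad j<(1-1/k)N.$$

*Proof.* Cover the complement of $K$ by open polyhedra $Q_i$ missing $K$, each given by at most $k$ inequalities. Include among them the $2N$ open half-spaces complementary to a cube containing $K$. The sets $X(I,\emptyset)$, where $I$ is finite and contains these half-spaces, are compact polyhedra with intersection $K$.

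By continuity, $H^j(X(I,\emptyset))\ne0$ for some such $I$. Proposition 3.2 gives an integer $r\ge1$ with $j+r\le N$ and $j+r+1\le kr$. Therefore $j<(k-1)r\le(k-1)(N-j)$. □

Corollary 4.3 below shows that the bound is sharp.

## 4 $\mathcal H_k$-convexity and Partial Minimization

Throughout this section $k\ge2$ and
$$q=(k-1)(e+1).$$
Theorem 3.3 yields a maximum principle for marginal functions.

**Proposition 4.1.** *Let $F$ be an $\mathcal A_k$-convex lift of $f$ with $e\ge0$ auxiliary variables. Let $D$ be a closed ball with centre $x^0$ in a $(q+1)$-dimensional flat of $\mathbb R^n$. Then for every continuous map $u:\partial D\to\mathbb R^e$,*
$$f(x^0)\le\sup_{x\in\partial D}F(x,u(x)).$$

*Proof.* Denote the supremum by $\alpha$ and suppose that $\alpha<f(x^0)$. Choose a cube $B$ containing $u(\partial D)$, and put
$$K=\{(x,t)\in D\times B\mid F(x,t)\le\alpha\}.$$
This is a compact $\mathcal A_k$-convex subset of a flat of dimension $q+1+e$. It contains the graph of $u$ and has no point with $x=x^0$. Projecting $K$ to $D\setminus\{x^0\}$, and then radially to $\partial D$, shows that this graph is a retract of $K$. Hence $\check H^q(K)\ne0$. Theorem 3.3 now gives $q<(k-1)(e+1)$, a contradiction. □

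Our constructions use the following quadratic forms. Split a Euclidean space of dimension at most $q$ into $e+1$ orthogonal blocks, each of dimension at most $k-1$ and possibly zero. Write $y=(y^0,\dots,y^e)$ and
$$\tau_j(y)=\|y^j\|^2-\frac{\|y\|^2}{e+1},\qquad j=0,\dots,e.\tag{4.1}$$
Then $\sum_j\tau_j=0$, $|\tau_j(y)|\le\|y\|^2$ and $\|\nabla\tau_j(y)\|\le2\|y\|$.

**Theorem 4.2.** *Let $k\ge2$ and $e\ge1$. The following conditions are equivalent.*

*(a) $n\le(k-1)(e+1)$.*

*(b) Every lsc function $f:\mathbb R^n\to\mathbb R_{+\infty}$ with bounded domain has an $\mathcal H_k^0$-convex lift with $e$ auxiliary variables and a continuous minimizer on $\operatorname{dom}f$.*

*(c) The function equal to $-\|x\|^2$ on the unit ball, and to $+\infty$ elsewhere, has an $\mathcal A_k$-convex lift with $e$ auxiliary variables and a continuous minimizer on some nonempty open set.*

*Proof. Necessity of (a).* Clearly (b) implies (c). Assume (c), and suppose that $n>q$. Take a $(q+1)$-dimensional ball $D$, with centre $x^0$, inside the given open set. Subtract from the lift the affine function of $x$ tangent to $-\|x\|^2$ at $x^0$. Its marginal on $D$ becomes $-\|x-x^0\|^2$, which contradicts Proposition 4.1.

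*Sufficiency of (a).* Let $\|x\|\le R$ on $\operatorname{dom}f$, with $R>0$, and put $\delta=1/(8R^2)$. Use the forms (4.1) on $\mathbb R^n$. On the half-space $t_1>0$ of $\mathbb R^n\times\mathbb R^e$ introduce the coordinates
$$y=\frac{x}{t_1},\qquad w_1=\frac1\delta\Big(\frac1{t_1}-1\Big),\qquad w_i=\frac{t_i}{t_1}\quad(2\le i\le e),$$
and put $w_0=-(w_1+\dots+w_e)$. An affine function of $(y,w)$, multiplied by $t_1$, is an affine function of $(x,t)$.

Let $\Gamma$ be the set given by $\|y\|\le2R$ and $w_j=\tau_j(y)$ for all $j$. On it $|\delta\tau_1(y)|\le1/2$, so $\Gamma$ is compact and $2/3\le t_1\le2$ there. Define
$$F(x,t)=\begin{cases}f(x),&(x,t)\in\Gamma,\\+\infty,&\text{otherwise.}\end{cases}$$
This function is lsc and has bounded domain.

The points of $\Gamma$ over $x$ correspond to the solutions of
$$y=(1+\delta\tau_1(y))\,x,\qquad\|y\|\le2R.$$
For $\|x\|\le R$ the right side maps this ball into itself with Lipschitz constant at most $1/2$. So there is exactly one solution, and it depends smoothly on $x$. Thus $F$ is a lift of $f$ with a continuous minimizer.

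We check the hypothesis of Proposition 2.1, with linear subspaces, at a point $\bar z=(\bar x,\bar t)$. If $\bar t_1\le0$, take for $E$ the whole space, and $a=\inf f+\lambda(1/2-t_1)$ with $\lambda$ large.

Let $\bar t_1>0$, and let $(\bar y,\bar w)$ be the coordinates of $\bar z$. The numbers $\bar w_j-\tau_j(\bar y)$ have sum zero. Choose $j$ for which this number is largest, and put
$$E=\{(x,t)\mid x^j=t_1\bar y^j\},\qquad p=t_1\Big(w_j-\|\bar y^j\|^2+\frac{2\langle\bar y,y\rangle-\|\bar y\|^2}{e+1}\Big).$$
Then $E$ is a linear subspace of codimension at most $k-1$ containing $\bar z$. The function $p$ is affine in $(x,t)$, and
$$p(\bar z)=\bar t_1\big(\bar w_j-\tau_j(\bar y)\big)\ge0,\qquad p=-\frac{t_1\|y-\bar y\|^2}{e+1}\quad\text{on }\Gamma\cap E.$$

If $p(\bar z)>0$, take $a=\inf f+\lambda p$ with $\lambda$ large. If $p(\bar z)=0$, then $\bar w_i=\tau_i(\bar y)$ for every $i$. Hence $p<0$ on $(\Gamma\cap E)\setminus\{\bar z\}$. Given $c<c'<F(\bar z)$, the compact sets $\{z\in\Gamma\cap E\mid F(z)\le c'+\lambda p(z)\}$ decrease with $\lambda$ and have empty intersection. So $a=c'+\lambda p$ is suitable for large $\lambda$. □

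**Corollary 4.3.** *Let $k\ge2$, $p\ge1$ and $p<(k-1)(N-p)$. Then every nonempty compact set $A\subset\mathbb R^{p+1}$ is homeomorphic to an $\mathcal A_k$-convex subset of $\mathbb R^N$. For $A=S^p$ this subset can be taken to be a smoothly embedded sphere.*

*Proof.* Put $e=N-p-1$, so that $p+1\le(k-1)(e+1)$. If $e\ge1$, apply the preceding construction to the indicator function of $A$. The set $\{F\le0\}$ is the graph of a smooth map over $A$. If $e=0$, then $N\le k-1$, and Proposition 2.1 applies to the indicator function itself with $E=\{z\}$. □

In particular, all finite Betti numbers in the degrees allowed by Theorem 3.3 are realized. The next example shows that some regularity of the minimizer is indispensable in Theorem 4.2.

**Example 4.4.** Let $f$ be any lsc function with bounded domain in $\mathbb R^n$. Let $\varphi$ map the Cantor set $Z\subset\mathbb R$ continuously onto a cube containing $\operatorname{dom}f$. Put $F(x,t)=f(x)$ when $t\in Z$ and $x=\varphi(t)$, and $F(x,t)=+\infty$ otherwise. Then $F$ is an lsc lift of $f$ with one auxiliary variable. On each hyperplane $t=\text{const}$ it is finite at no more than one point. By Proposition 2.1 it is $\mathcal A_2$-convex.

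We turn to individual functions, for which far fewer variables may be needed. The next proposition glues local representations without spending an additional variable. A function given on a convex body is extended by $+\infty$.

**Proposition 4.5.** *Let $f$ be Lipschitz on a convex body $C\subset\mathbb R^n$. Suppose that $C$ is the union of nonempty compact convex sets $C_1,\dots,C_S$, and that $f+\lambda\|P_\nu x\|^2$ is convex on $C_\nu$, where $\lambda>0$ and the $P_\nu$ are orthogonal projections. Assume one of the following:*

*(a) $S=1$, $e\ge0$ and $\operatorname{rank}P_1\le q$;*

*(b) $e\ge1$ and $\operatorname{rank}P_\nu=q$ for all $\nu$.*

*Then $f$ has a tame $\mathcal A_k$-convex lift with $e$ auxiliary variables. Its domain is the product of $C$ and a box, and it is Lipschitz there.*

*Proof.* Let $\|x\|\le R$ on $C$, and put $\Lambda=2\lambda(e+1)$. For fixed $\nu$ write $x'=P_\nu x=(x^0,\dots,x^e)$, with blocks as in (4.1). Abbreviate $\tau_j(x')$ to $\tau_j$, and put
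$$\tau=(\tau_1,\dots,\tau_e),\qquad t_0=-(t_1+\dots+t_e),\qquad d_j=t_j-\tau_j.$$
The numbers $d_0,\dots,d_e$ have sum zero, and they all vanish when $t=\tau$.

In both cases the lift will be bounded on a compact convex domain. At points outside the domain, the hypothesis of Proposition 2.1 then holds by separation, with $E$ the whole space.

*Case (a).* Put $F=f+\Lambda\max_jd_j$ on $C\times[-R^2,R^2]^e$. This is a lift with minimizer $\tau$. The function
$$f+\Lambda d_j=f+2\lambda\|x'\|^2+\Lambda(t_j-\|x^j\|^2)$$
is convex and continuous on each flat $x^j=\text{const}$, within the domain. At a given point use the flat of an index attaining the maximum, and apply Proposition 2.1.

*Case (b).* We first construct a local model for each $\nu$. Let $L$ be a Lipschitz constant of $g=f+\lambda\|x'\|^2$ on $C$, and put
$$f_\nu(x)=\min_{y\in C_\nu}\big(g(y)+L\|x-y\|\big)-\lambda\|x'\|^2.$$
Then $f_\nu\ge f$ on $C$, with equality on $C_\nu$, and $f_\nu+\lambda\|x'\|^2$ is convex.

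For $\eta>0$ put $T=R^2+1+2R/\eta$. Choose $\eta$, the same for all $\nu$, so small that $\eta^2(T+R^2)\le1/e$ and that $\lambda\|x'\|^2-\Lambda\eta^2\tau_1^2$ is convex on the ball $\|x\|\le R$. Define
$$G_j^\nu(x,t)=f_\nu(x)+\Lambda\big(d_j+\eta^2(t_1^2-\tau_1^2)\big),\qquad G^\nu=\max_{0\le j\le e}G_j^\nu.$$
These functions have two properties.

First, $\max_jd_j\ge|d_1|/e$, because the $d_j$ have sum zero. For $x\in C$ and $|t_1|\le T$ we also have
$$\eta^2|t_1^2-\tau_1^2|\le\eta^2(T+R^2)|d_1|\le|d_1|/e.$$
Consequently
$$G^\nu(x,t)\ge f_\nu(x)\quad\text{for }x\in C,\ |t_1|\le T,\qquad G^\nu(x,\tau)=f_\nu(x).\tag{4.2}$$

Second, fix a unit vector $v^j$ in the $j$th block, and write
$$G_j^\nu=\big[f_\nu+\lambda\|x'\|^2\big]+\big[\lambda\|x'\|^2-\Lambda\eta^2\tau_1^2\big]+\Lambda t_j+\Lambda\big[\eta^2t_1^2-\|x^j\|^2\big].$$
The last bracket is affine on each flat
$$x^j-\eta t_1v^j=\text{const}.\tag{4.3}$$
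Thus $G_j^\nu$ is convex on the part of this flat lying over $C$. The flat has codimension $k-1$, and on that part $t_1$ varies by at most $2R/\eta$.

We now place the models far apart along the $t_1$-axis. Put $s_\nu=3T\nu$ and $b=(1,0,\dots,0)\in\mathbb R^e$, and let
$$B=[0,3T(S+1)]\times[-R^2,R^2]^{e-1}.$$
Choose $M$ bounding all $|G^\nu|$ on $C\times[-T,T]\times[-R^2,R^2]^{e-1}$. Let $W:\mathbb R\to[-M,M]$ be a Lipschitz function that equals $-M$ within distance $R^2$ of $\{s_1,\dots,s_S\}$, and equals $M$ at distance at least $R^2+1$ from this set. On $C\times B$ define
$$F(x,t)=\begin{cases}\max\{W(t_1),\,G^\nu(x,t-s_\nu b)\},&|t_1-s_\nu|\le T,\\M,&\text{otherwise.}\end{cases}$$
The slabs $|t_1-s_\nu|\le T$ are disjoint, and $F=M$ near their boundaries. So $F$ is Lipschitz on $C\times B$.

By (4.2), $F(x,t)\ge f(x)$, with equality when $x\in C_\nu$ and $t=\tau+s_\nu b$. Hence $F$ is a lift. Choosing the least $\nu$ with $x\in C_\nu$ gives a minimizer that is continuous off the boundaries of the $C_\nu$. The lift is therefore tame.

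It remains to apply Proposition 2.1 at $\bar z=(\bar x,\bar t)\in C\times B$. If $F(\bar z)=W(\bar t_1)$, use the hyperplane $t_1=\bar t_1$ and the constant minorant $W(\bar t_1)$.

Otherwise $|\bar t_1-s_\nu|<R^2+1$ for some $\nu$, and $F(\bar z)=G_j^\nu(\bar x,\bar t-s_\nu b)$ for some $j$. Let $E$ be the flat (4.3) through $\bar z$. By the choice of $T$, the set $E\cap(C\times B)$ lies in the slab $|t_1-s_\nu|\le T$. There $F$ dominates the continuous convex function $G_j^\nu(x,t-s_\nu b)$, with equality at $\bar z$. The affine minorants of this function are the ones required. □

**Theorem 4.6.** *Let $k\ge2$ and $e\ge1$. Let $f$ be of class $C^2$ in a neighbourhood of a convex body $C\subset\mathbb R^n$. For $\varepsilon>0$ put $f_\varepsilon=f+\varepsilon\|x\|^2$ on $C$, and $f_\varepsilon=+\infty$ elsewhere. Then every $f_\varepsilon$ has a tame $\mathcal A_k$-convex lift with $e$ auxiliary variables if and only if*
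$$\nabla^2f(x)\ \text{has at most }(k-1)(e+1)\text{ negative eigenvalues for each }x\in C.$$
*In this case the lifts can be chosen Lipschitz on their domains, which are products of $C$ and a box.*

*Proof. Necessity.* Suppose that $\nabla^2f$ has more than $q$ negative eigenvalues at some point of $C$. For small $\varepsilon$, the same is true of $\nabla^2f_\varepsilon$ on a nonempty open subset of $C$. A tame lift $F$ of $f_\varepsilon$ has a continuous minimizer on a smaller nonempty open set $U$.

Fix $x^0\in U$, and let $a$ be the affine function tangent to $f_\varepsilon$ at $x^0$. Take a small $(q+1)$-dimensional ball $D\subset U$ with centre $x^0$, in the directions of eigenvectors with negative eigenvalues. Then $f_\varepsilon-a$ vanishes at $x^0$ and has a negative maximum on $\partial D$. This contradicts Proposition 4.1 applied to $F-a$.

*Sufficiency.* If $n\le q$, use Proposition 4.5(a) with $P_1$ the identity. Let $n>q$ and $x^0\in C$. Let $P$ project onto the span of $q$ orthonormal eigenvectors belonging to the $q$ smallest eigenvalues of $\nabla^2f(x^0)$. The remaining eigenvalues are nonnegative. So for large $\lambda$ the Hessian of $f+\varepsilon\|x\|^2+\lambda\|Px\|^2$ is positive definite at $x^0$, and hence on a closed ball around $x^0$. Finitely many such balls cover $C$. Intersect them with $C$, take the largest $\lambda$, and apply Proposition 4.5(b). □

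The proof also gives conditions for the restriction of $f$ itself to $C$. Having at most $q$ negative eigenvalues everywhere is necessary, and having at most $q$ nonpositive eigenvalues everywhere is sufficient. By Proposition 2.2, one further variable, fixed at the value 1, makes the lifts $\mathcal H_k^0$-convex.

The assumption $e\ge1$ cannot be dropped.

**Example 4.7.** Let $k=2$, $e=0$ and $\mathbb R^2=\mathbb C$. The arc $\gamma=\{(1+\theta)\exp(i\theta)\mid0\le\theta\le2\pi\}$ meets every ray from the origin, and $\gamma\cup\{0\}$ has connected complement. By Runge's theorem there is a harmonic polynomial $f$ with $f(0)>0$ and $f<0$ on $\gamma$. Its Hessian has at most one negative eigenvalue at each point.

Let $C$ be a closed disc containing $\gamma\cup\{0\}$, and take $\varepsilon$ so small that $f_\varepsilon<0$ on $\gamma$. Any $h\in\mathcal A_2$ with $h(0)>0$ is positive along some ray from the origin, so it cannot be a minorant of $f_\varepsilon$. Thus $f_\varepsilon$ is not $\mathcal A_2$-convex.

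## 5 Sets whose Complement is a Union of Planes

Let $1\le d\le N-1$ and $m=N-d$. A compact set $K\subset\mathbb R^N$ is *$d$-convex* if every point outside $K$ lies on a $d$-dimensional flat missing $K$.

This notion lies between two consecutive levels of min-type convexity. An $\mathcal A_m$-convex compact set is $d$-convex, since a polyhedron given by $m$ inequalities is a union of $d$-dimensional flats. Conversely, a flat of dimension $d$ missing $K$ can be thickened to a cylinder over an open $m$-simplex. So a $d$-convex compact set is $\mathcal A_{m+1}$-convex.

**Theorem 5.1.** *Let $K\subset\mathbb R^N$ be compact and $d$-convex, let $m=N-d$, and let $j\ge1$. If $j>(m-1)(N-j)$, then $\check H^j(K)=0$. If $j=(m-1)(N-j)$, then $\check H^j(K)$ is generated by cup products of $N-j$ classes of degree $m-1$.*

*Proof.* The complement of $K$ is a union of sets $Q_i=\pi_i^{-1}(B_i)$, where $\pi_i:\mathbb R^N\to\mathbb R^m$ is linear and onto, and $B_i$ is an open polyhedron. Open half-spaces also have this form. As in Theorem 3.3, it suffices to prove the assertions for the sets $X(I,\emptyset)$.

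By Proposition 3.2, if $a\ge1$ and $H^a(X(I,J))\ne0$, then
$$a+\rho\le\min\{N,\ m(|J|+\rho)\}\qquad\text{for some integer }\rho\ge1.\tag{5.1}$$
For $J=\emptyset$ this gives $a\le(m-1)\rho\le(m-1)(N-a)$, which is the first assertion.

Now let $j=(m-1)r$ with $r=N-j$. Then $N=mr$ and $m\ge2$. It follows from (5.1) that
$$H^a(X(I,J))=0\qquad\text{if }a>j+|J|\ \text{ or }\ a\ge N.\tag{5.2}$$
Indeed, the second case is immediate. In the first, $a+\rho\le N$ forces $\rho<r-|J|$, and then $a\le m|J|+(m-1)\rho<j+|J|$, a contradiction.

We claim the following. *If $|J|<r$ and $a=j+|J|$, then $H^a(X(I,J))$ is generated by restrictions of classes from the sets $X(I',J)$ with $\emptyset\ne I'\subset I$ and $|I'|\le r-|J|$.*

We use induction on $|I|$, for all $J$ together. There is nothing to prove if $|I|\le r-|J|$. Otherwise write $I=I_0\cup\{i\}$ as in (3.1), and take $c\in H^a(X(I,J))$.

If $|J|=r-1$, then $a+1=N$, so $\partial c=0$ by (5.2). If $|J|<r-1$, the induction hypothesis writes $\partial c$ as a sum of restrictions of classes
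$$c_{I'}\in H^{a+1}(X(I',J\cup\{i\})),\qquad I'\subset I_0,\quad|I'|\le r-|J|-1.$$
Consider (3.1) with $I'$ in place of $I_0$. Its last term vanishes by (5.2). Hence $c_{I'}=\partial b_{I'}$ for some $b_{I'}\in H^a(X(I'\cup\{i\},J))$. The restrictions of the $b_{I'}$ are generators of the required kind. By naturality, subtracting them from $c$ reduces us again to $\partial c=0$.

In either case the remaining class comes from $X(I_0,J)$ and $X(\{i\},J)$. The induction hypothesis applies to both, and the claim follows.

Take $J=\emptyset$. It remains to examine $X(I',\emptyset)$ when $|I'|\le r$ and its $j$th cohomology is nonzero. Proposition 3.2 gives $I''\subset I'$ whose system has rank $j+|I''|$. This rank is at most $m|I''|$, so $|I''|\ge r$. Thus $I''=I'$ has $r$ elements and the rank is $N$. The maps $\pi_i$, $i\in I'$, therefore identify $\mathbb R^N$ with $(\mathbb R^m)^r$, and
$$X(I',\emptyset)\cong\prod_{i\in I'}(\mathbb R^m\setminus B_i).$$
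By Proposition 3.1, each factor is contractible or homotopy equivalent to a sphere of dimension at most $m-1$. The Künneth formula shows that the cohomology in degree $(m-1)r$ is generated by a product of $r$ classes of degree $m-1$. □

**Corollary 5.2.** *Let $p\ge1$ and $1\le d\le N-1$. The space $\mathbb R^N$ contains a $d$-convex compact set with the Čech cohomology of $S^p$ if and only if*
$$p<(N-d-1)(N-p).$$
*In this case the set can be taken to be a smoothly embedded sphere. In particular, no compact set with the cohomology of $S^2$ is 2-convex in $\mathbb R^4$.*

*Proof. Necessity.* Put $m=N-d$. Theorem 5.1 gives $p\le(m-1)(N-p)$. Suppose that equality holds, and put $r=N-p$. Then $m\ge2$ and $N=mr>m$, so $r\ge2$ and $0<m-1<p$. The cohomology in degree $m-1$ is therefore zero. By Theorem 5.1 the cohomology in degree $p$ is zero too, a contradiction.

*Sufficiency.* The inequality implies $m\ge2$. Corollary 4.3 with $k=m$ gives a smooth $\mathcal A_m$-convex $p$-sphere in $\mathbb R^N$, and this sphere is $d$-convex. □

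The equality case of Theorem 5.1 does occur: the product $(S^{m-1})^r\subset(\mathbb R^m)^r$ is $(mr-m)$-convex for $r\ge2$. The theorem also excludes every topological 2-convex embedding in $\mathbb R^4$ of the projective plane or the Klein bottle. For both surfaces $H^2=\mathbb Z/2$, while all products of integral classes of degree one vanish. Under regularity assumptions this was proved in [1].

## 6 Comments

For a quadratic function with $\kappa\ge1$ negative eigenvalues on a convex body, no perturbation is needed. Propositions 4.1 and 4.5(a) show that the least number of auxiliary variables in a tame $\mathcal A_k$-convex lift is exactly $\lceil\kappa/(k-1)\rceil-1$.

The obstruction in Theorem 4.2 survives approximation. Let $n>(k-1)(e+1)$, and let $g$ have an $\mathcal A_k$-convex lift with $e$ auxiliary variables and a continuous minimizer on the unit ball. By Proposition 4.1, $g(0)$ does not exceed the supremum of $g$ on the unit sphere. So the uniform distance from $g$ to $-\|x\|^2$ on the ball is at least $1/2$.

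Two questions remain open here. The minimizers constructed for Theorem 4.6 jump across the boundaries of finitely many pieces, and we do not know whether they can be made continuous with the same number of variables. Also, Theorem 3.3 and Corollary 4.3 determine the possible finite Betti numbers of compact $\mathcal A_k$-convex sets, but not their homotopy types. The first case to decide is whether every finite 2-complex is homotopy equivalent to a compact $\mathcal A_2$-convex subset of $\mathbb R^5$.
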